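# Sharp convergence rates of a distributed Polyak-type algorithm for convex feasibility problems

Claude

*Autonomous unpublished manuscript*

Dear editor,

Consensus-based methods for the convex feasibility problem (CFP) are usually fast on regular data. In [1], projected consensus was shown to converge geometrically on a complete graph under an interior point condition. In [2], exponential convergence was obtained for linear equations. In [3], polynomial rates were derived for linearly regular nonexpansive operators over time-varying graphs. In [4], Lu, Jing and Wang allowed each agent to hold a convex set and a convex inequality together. Their discrete-time algorithm treats the two constraints by a single step of Polyak type [5], applied to half the squared distance plus the violation. They proved convergence on every strongly connected directed graph, without a rate.

This local update is generally discontinuous, so the linear convergence theory for averaged operators [6] does not apply. The underlying penalty is nonsmooth and, in general, grows only quadratically. Under growth conditions of this kind, the general theory gives polynomial rates [7, 8]. Nearly linear local rates are known for specially designed centralized methods [9, 10].

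This letter asks what it costs for an agent to hold both constraints at once. Suppose that $k$ agents do so and that the problem is linear and feasible. We find an explicit threshold for the consensus gain with the following properties.

- Below the threshold, accuracy $\delta$ is reached in $O(\log^{k+1}(1/\delta))$ iterations. For almost all edge weights on any strongly connected graph, the exponent $k+1$ is attained in dimension $2k$.
- Above the threshold, the worst case is $\Theta(\delta^{-2})$ iterations, and it is attained in dimension three.

The constants depend on the instance. The upper bounds also cover nonlinear problems, under the conditions of Theorem 1. To our knowledge, neither the threshold nor the exponent has been identified before.

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the agents of a fixed, strongly connected directed graph with weights $a_{ij}\ge0$, $a_{ii}=0$, and Laplacian $L$. Put $\Delta=\max_i\sum_j a_{ij}$, and let $w>0$ satisfy $w^{\rm T}L=0$ and $\sum_iw_i=1$. The Euclidean norm is $|\cdot|$. For arrays $u=(u_1,\dots,u_n)$ of scalars or vectors, write
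$$\langle u,v\rangle=\sum_iw_iu_i^{\rm T}v_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \bar u=\sum_iw_iu_i,\qquad u^\perp=u-\bar u .$$
Here a point $z$ is identified with the array $(z,\dots,z)$, and $n\times n$ matrices act on the agent index.

The CFP is to find $z\in\mathbb R^m$ such that
$$g_i(z)\le0,\qquad z\in X_i,\qquad i\in\mathcal V, \tag{1}$$
where $g_i:\mathbb R^m\to\mathbb R$ is convex and $X_i$ is closed and convex. Its solution set is $X^*$. The CFP is *linear* if all $g_i$ are affine and all $X_i$ are polyhedra. It is *strictly feasible* if some point is interior to every $X_i$ and makes every $g_i$ negative.

Throughout, $0<h<1/\Delta$ and $0<\epsilon<2$, as in [4]. With $\lambda=\epsilon/2$ and $W=I-hL$, the algorithm of [4] reads
$$\begin{cases}
y(t)=Wx(t),\qquad x(t+1)=y(t)+\phi(t),\\
\phi_i=-\alpha_i(r_i+s_i),\qquad \alpha_i=\lambda\xi_i/\varphi_i,\\
\xi_i=\tfrac12d_i^2+\gamma_i,\qquad \varphi_i=d_i^2+|s_i|^2 .
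\end{cases}\tag{2}$$
Here $r_i=y_i-P_{X_i}(y_i)$ is the projection residual, $d_i=|r_i|$, and $\gamma_i=g_i^+(y_i)=\max\{g_i(y_i),0\}$. The vector $s_i$ is a subgradient of $g_i$ at $y_i$ if $\gamma_i>0$, and is zero otherwise. If $\varphi_i=0$, then $\alpha_i=0$.

Call agent $i$ *mixed* if $X_i\ne\mathbb R^m$ and $g_i^+\not\equiv0$. Let $M$ be the set of mixed agents and $k=|M|$. For $S\subseteq M$, let $Z_S$ be the solution set of (1) after the constraints $z\in X_i$, $i\in S$, are deleted.

**Assumption 1.** $X^*\neq\emptyset$, and on each bounded set there is a constant $\kappa$ such that, for all $S\subseteq M$,
$$\operatorname{dist}(z,Z_S)\le\kappa\Big(\sum_{i}g_i^+(z)+\sum_{j\notin S}\operatorname{dist}(z,X_j)\Big). \tag{3}$$

Every feasible linear CFP satisfies Assumption 1, by Hoffman's error bound [11]. So does every strictly feasible CFP, as one sees by moving $z$ toward a strictly feasible point.

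Since $\langle Lu,u\rangle=\frac12\sum_{i,j}w_ia_{ij}(u_i-u_j)^2>0$ for nonconstant $u\in\mathbb R^n$, we can define $h_M\in(0,\infty]$ by
$$\frac1{h_M}=\max_{u\in\mathbb R^n,\ Lu\ne0}\ \frac{\Big[\|Lu\|^2-\lambda^{-1}\sum_{j\notin M}w_j(Lu)_j^2\Big]^+}{\langle Lu,u\rangle}. \tag{4}$$
Let $z^*\in X^*$ be the limit of (2), and put $e(t)=\|x(t)-z^*\|$. The positive constants $c$ and $C$ may depend on the problem, the graph, the parameters and the initial state.

**Theorem 1.** Under Assumption 1, $e(t)=O(t^{-1/2})$ for every initial state. Moreover,
$$e(t)\le C\exp\big(-c\,t^{1/(k+1)}\big) \tag{5}$$
if either of the following conditions holds:

(a) $h<h_M$, and each $g_i$, $i\in M$, has a locally Lipschitz gradient and takes a negative value somewhere;

(b) some $z^\circ\in X^*$ satisfies $g_i(z^\circ)<0$ for all $i\in M$.

The bound $O(t^{-1/2})$ follows from the standard argument used in [7]; the new assertion is (5). For a feasible linear CFP, condition (a) reduces to $h<h_M$. This restriction is sharp.

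**Theorem 2.** Let $M\subseteq\mathcal V$ and $h_M<h<1/\Delta$. There is a feasible linear CFP in $\mathbb R^3$, with $M$ as its set of mixed agents, such that $e(t)=\Theta(t^{-1/2})$ for a nonempty open set of initial states.

Let $\mathbf 1_i$ be the $i$th coordinate vector of $\mathbb R^n$, and let $\rho_i$ be the spectral radius of $B_i=W(I-\lambda\mathbf 1_i\mathbf 1_i^{\rm T})$.

**Theorem 3.** Let $M\subseteq\mathcal V$ be nonempty, and suppose that the numbers $\rho_i$, $i\in M$, take $k'$ distinct values. There is a strictly feasible linear CFP in $\mathbb R^{2k'}$, with $M$ as its set of mixed agents, such that
$$e(t)\ge c\exp\big(-C\,t^{1/(k'+1)}\big)$$
for a nonempty open set of initial states. For fixed $h$, $\epsilon$ and edge set, $k'=k$ for almost all positive edge weights satisfying $h\Delta<1$.

Thus a single mixed agent can destroy linear convergence on any strongly connected graph. The theorems do not decide the critical gain $h=h_M$ when (b) fails. They also leave open the exact exponent when some $\rho_i$ coincide, and the worst case in dimensions smaller than those stated.

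The mechanism is as follows. Call a mixed agent *blocked* at time $t$ if $\gamma_i(t)>0$, and *free* otherwise. A free agent moves a fixed fraction of the way to $X_i$. Near a solution, a blocked agent almost ignores $X_i$, and the term $d_i^2/2$ supplies only a small overshoot across the boundary of its inequality. Below the threshold, this overshoot eventually frees some agent. Its next move can block the others again, so the waiting times can nest like the digits of a counter. Above the threshold, averaging can cancel the overshoot forever.

The threshold is easy to locate. Always $h_M\ge h_{\mathcal V}$, and
$$\frac1{2\Delta}\le h_{\mathcal V}<\frac1\Delta .$$
The lower bound follows from (A2) below by letting $h\uparrow1/\Delta$. The upper bound follows by testing (4) with $u=\mathbf 1_i$ for an agent of degree $\Delta$. Hence, when all agents are mixed, the gain range of [4] always contains both regimes. For symmetric weights, $1/h_{\mathcal V}$ is the largest eigenvalue of $L$. For a directed cycle with unit weights, $h_{\mathcal V}=1/2$.

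*Example.* Take two agents with $a_{12}=a_{21}=1$, $g_1(z)=z_1$, $g_2(z)=-z_1$ and $X_1=X_2=\{z\in\mathbb R^2:z_2\le0\}$. Then $h_M=1/2$. If $y_1=(\zeta,b)$ and $y_2=(-\zeta,b)$ with $\zeta,b>0$, the next values are
$$\zeta^+=(2h-1)(\alpha-\zeta),\qquad b^+=(1-\alpha)b,\qquad \alpha=\lambda\frac{\zeta+b^2/2}{1+b^2}.$$
For $h>1/2$, Step 3 of Appendix B gives an invariant region around the curve
$$\zeta=\frac{\lambda(2h-1)}{2+2(1-\lambda)(2h-1)}\,b^2$$
for small $b$. In this region both agents stay blocked and $b(t)=\Theta(t^{-1/2})$. For $h<1/2$, every trajectory satisfies (5). In the simulation of [4], each agent holds only one constraint, so $k=0$ and (5) gives linear convergence.

**Supporting information** Appendixes A–C, following the references, contain the proofs.

## Appendix A. Proof of Theorem 1

In all appendixes, constants may change from line to line but never depend on time or on $\delta$. We write $f\asymp g$ for $cg\le f\le Cg$. Time intervals consist of integers.

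*Basic estimates.* Put $q_i=\xi_i/\sqrt{\varphi_i}$. If $\varphi_i=0$, feasibility forces $\xi_i=0$, and we put $q_i=0$. When $z\in X_i$ and $g_i(z)\le0$, we have $r_i^{\rm T}(y_i-z)\ge d_i^2$ and $s_i^{\rm T}(y_i-z)\ge\gamma_i$. Hence
$$\phi_i^{\rm T}(y_i-z)\le-\lambda q_i^2,\qquad |\phi_i|^2\le2\lambda^2q_i^2 . \tag{A1}$$
It follows that
$$|y_i+\phi_i-z|^2\le|y_i-z|^2-2\lambda(1-\lambda)q_i^2 .$$
If $i\notin M$ or $i$ is free, one of $r_i,s_i$ vanishes, so $|\phi_i|=\lambda q_i$.

The matrix $W$ is stochastic and irreducible, has positive diagonal, and satisfies $w^{\rm T}W=w^{\rm T}$. Therefore
$$\|u\|^2-\|Wu\|^2=\tfrac12\sum_{i,j,l}w_iW_{ij}W_{il}|u_j-u_l|^2\ge c\|u^\perp\|^2. \tag{A2}$$
Let $R^2=\|q\|^2+\|y^\perp\|^2$, which is comparable to $\|q\|^2+\|(y+\phi)^\perp\|^2$. For $z\in X^*$, we obtain
$$\|y(t+1)-z\|^2\le\|y(t)-z\|^2-cR(t)^2,\qquad \|y(t+1)-y(t)\|\le CR(t). \tag{A3}$$
Thus the trajectory, $R$ and the subgradients are bounded. Since $q_i=d_i/2$ when $\gamma_i=0$,
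$$\gamma_i+d_i^2\le CR\ \text{ for all } i,\qquad d_i\le CR\ \text{ if $i\notin M$ or $i$ is free}. \tag{A4}$$

Define $E_S(t)=\min_{z\in Z_S}\|y(t)-z\|$ and $E=E_\emptyset$. Convex functions on $\mathbb R^m$ are Lipschitz on bounded sets. This fact and (3), applied at $\bar y$, give
$$E_S\asymp\|y^\perp\|+\sum_i\gamma_i+\sum_{j\notin S}d_j . \tag{A5}$$
By (A4) and (A5), $E^2\le CR$. Then (A3) gives $E(t+1)^2\le E(t)^2-cE(t)^4$, and so $E(t)=O(t^{-1/2})$. Also $\|y(t')-y(t)\|\le2E(t)$ for $t'\ge t$. Hence $y(t)$ converges to some $z^*\in X^*$, and
$$e(t+1)\le\|y(t)-z^*\|\le2E(t).$$
This proves the first assertion.

From now on assume (a) or (b). There is nothing to prove if $E$ vanishes at some time. Fix $t_0$ such that $\delta=E(t_0)>0$ is sufficiently small. For $t\ge t_0$, we have $E_S\le\delta$ and $d_i\le C\delta$.

Each $g_i$, $i\in M$, is negative at some point $z^i$. If $i$ is blocked, then $s_i^{\rm T}(y_i-z^i)\ge-g_i(z^i)$, so $|s_i|\ge c$. Consequently, $\alpha_id_i\le C\delta R$ for blocked agents, and $|\phi_i|\asymp q_i$ for all agents.

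We use the elimination lemma [12, Lemma 3.1] in the following form. *If a quadratic form $H$ on a finite-dimensional Euclidean space is negative definite on the kernel of each of two linear maps $P_1,P_2$, then there is a linear map $K$ such that $H(\zeta)+2\langle KP_1\zeta,P_2\zeta\rangle$ is negative definite.*

**Lemma 1.** Let $t_0\le t_1\le t_2\le t_0+1/\delta$, and let all agents of $S\subseteq M$ be blocked throughout $[t_1,t_2]$. If $z\in Z_S$ attains $E_S(t_1)$, then
$$\|y(t_2)-z\|^2+c\sum_{t=t_1}^{t_2-1}R(t)^2\le\big(E_S(t_1)+C\delta^2\big)^2 .$$

*Proof.* We construct arrays $v(t)$ with $\|v(t)\|\le C\delta^2$ such that $Q(t)=\|y(t)-z+v(t)\|$ satisfies
$$Q(t+1)^2\le Q(t)^2-cR(t)^2+C\delta R(t)\big(Q(t)+R(t)\big),\qquad t_1\le t<t_2. \tag{A6}$$
This suffices. For small $\delta$, Young's inequality bounds the right side by $(1+C\delta^2)Q(t)^2-cR(t)^2$. Over at most $1/\delta$ steps, the factors multiply to at most $1+C\delta$. The lemma then follows from $E_S(t_1)\le\delta$ and the triangle inequality.

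*Case (b).* We absorb the overshoot by strict feasibility, an idea used in [13]. Put $z'=z+C_1\delta^2(z^\circ-z)\in Z_S$, with $C_1$ so large that $g_i(z')\le-d_i(t)^2/2$ for $i\in S$ and $t\ge t_0$. Let $v=z-z'$. For $i\in S$, we have $s_i^{\rm T}(y_i-z')\ge\xi_i$, and hence
$$\phi_i^{\rm T}(y_i-z')\le-\lambda q_i^2+C\delta RQ .$$
The other agents satisfy (A1) at $z'$. Repeating the derivation of (A3) gives (A6).

*Case (a).* Define
$$\Psi(u)=\langle Lu,Wu\rangle+\frac h\lambda\sum_{j\notin M}w_j|(Lu)_j|^2. \tag{A7}$$
By (4), applied to each coordinate, $h<h_M$ implies $\Psi(u)>0$ for every nonconstant array $u$. Put $\sigma_i=1/\lambda$ for $i\in M$ and $\sigma_i=2/\lambda$ otherwise. On triples of arrays $(u,\psi,p)$ with $\bar u=0$ and $p_j=0$ for $j\notin M$, consider
$$H(u,\psi,p)=\|Wu\|^2-\|u\|^2+\|\psi+p\|^2-\sum_iw_i\sigma_i|\psi_i|^2 .$$
On the subspace $p=0$, this form is negative definite by (A2) and $\sigma_i>1$. On the subspace $\psi+p=hLu$, the identity $u=Wu+hLu$ gives
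$$H=-2h\Psi(u)-\lambda^{-1}\sum_{i\in M}w_i|\psi_i|^2,$$
which is also negative definite there. The elimination lemma provides a linear map $K$ with
$$H(u,\psi,p)+2\langle Kp,\psi+p-hLu\rangle\le-c\big(\|u\|^2+\|\psi\|^2+\|p\|^2\big). \tag{A8}$$

Along the trajectory, set $p_i=-\lambda d_i^2s_i/(2\varphi_i)$ for $i\in S$, and $p_i=0$ otherwise. Let
$$\psi=\phi-p,\qquad u=(y+\phi)^\perp,\qquad v=Kp .$$
Then $\|v\|\le C\min\{\delta^2,R\}$ and $y(t+1)-y(t)=\psi+p-hLu$.

For $i\notin S$, (A1) and the equality $|\phi_i|=\lambda q_i$ off $M$ give $2\phi_i^{\rm T}(y_i-z)\le-\sigma_i|\psi_i|^2$. For $i\in S$, we have $\psi_i=-\lambda\gamma_is_i/\varphi_i-\alpha_ir_i$ and $s_i^{\rm T}(y_i-z)\ge\gamma_i$. Thus
$$2\phi_i^{\rm T}(y_i-z)\le-\frac{2\lambda\gamma_i^2}{\varphi_i}+C\delta R\|y-z\|,\qquad \sigma_i|\psi_i|^2\le\frac{2\lambda\gamma_i^2}{\varphi_i}+C\delta^2R^2 .$$
Since $\|y-z\|\le Q+CR$, it follows that
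$$\begin{aligned}\|y(t+1)-z\|^2-\|y(t)-z\|^2&=\|Wu\|^2-\|u\|^2+\|\phi\|^2+2\langle\phi,y-z\rangle\\&\le H(u,\psi,p)+C\delta R(Q+R).\end{aligned}$$
Adding $2\langle v(t),y(t+1)-y(t)\rangle$ and using (A8), we bound $\|y(t+1)-z+v(t)\|^2$ by the right side of (A6).

Finally, for $i\in S$, we have $d_i\le C\delta$ and $|s_i|\asymp1$ at both times $t$ and $t+1$. Both $d_i$ and $s_i=\nabla g_i(y_i)$ change by at most $CR$. Hence $\|v(t+1)-v(t)\|\le C\delta R$. Together with $\|y(t+1)-z+v(t)\|\le Q+CR$, this proves (A6). ∎

The next contraction factor does not depend on the length of the interval. The induction over first occurrences is modelled on arguments for unrestricted products of contractions [14].

**Lemma 2.** In Lemma 1, suppose also that $t_1<t_2$ and that each agent of $M\setminus S$ is free at some time in $[t_1,t_2-1]$. Then $E_S(t_2)\le\beta E_S(t_1)+C\delta^2$ for a constant $\beta<1$.

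*Proof.* Put $\Sigma^2=\sum_{t=t_1}^{t_2-1}R(t)^2$. For $j\in M\setminus S$, let $\tau_j\ge t_1$ be the first time at which $j$ is free. We show that $d_j(t_1)\le C(\Sigma+\delta^2)$, by induction in increasing order of $\tau_j$.

If $\tau_j=t_1$, use (A4). Otherwise, let $S'$ consist of the mixed agents blocked throughout $[t_1,\tau_j-1]$. Every $l\in M\setminus S'$ has $\tau_l<\tau_j$. The induction hypothesis, (A4) and (A5) therefore give $E_{S'}(t_1)\le C(\Sigma+\delta^2)$. Lemma 1 for $S'$ yields
$$\|y(\tau_j-1)-y(t_1)\|\le C(\Sigma+\delta^2).$$
The following step has length at most $C\Sigma$, and $d_j(\tau_j)\le C\Sigma$ by (A4). This completes the induction, which has at most $k$ stages.

Now (A4) and (A5) give $E_S(t_1)\le C(\Sigma+\delta^2)$, so $\Sigma^2\ge cE_S(t_1)^2-\delta^4$. By Lemma 1,
$$E_S(t_2)^2\le(1-c)E_S(t_1)^2+C\delta^2E_S(t_1)+C\delta^4$$
with some $c\in(0,1)$. The assertion follows. ∎

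*Proof of (5).* Put $\ell=\log(1/\delta)$. Let $J$ be the interval of times $t\in[t_0,t_0+1/\delta]$ with $E(t)\ge\delta/2$. We prove the following claim by induction on $p=0,\dots,k$.

*If at least $k-p$ mixed agents are blocked throughout an interval $I\subseteq J$, then $|I|\le C\ell^{\min\{p+1,k\}}$.*

Let $S$ be the set of all mixed agents blocked throughout $I$. By the induction hypothesis, an agent of $M\setminus S$ cannot stay blocked for more than $C\ell^p$ consecutive times in $I$. For $p=0$, there is no such agent. Thus Lemma 2 applies to every subinterval of $I$ of a suitable length $N\le C\ell^p$.

Suppose first that $p<k$. After $O(\ell)$ applications of Lemma 2, either $I$ has ended or $E_S\le C\delta^2$. On the rest of $I$, Lemma 1 gives $E_S\le C\delta^2$ and $\sum R^2\le C\delta^4$, where the sum omits the last time. At each of these times, (A5) gives
$$\delta/2\le E\le C\Big(E_S+\sum_{i\in S}d_i\Big).$$
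Hence some $d_i\ge c\delta$, and $R\ge c\delta^2$ by (A4). The rest of $I$ therefore has bounded length, and $|I|\le C\ell^{p+1}$.

Suppose next that $p=k$. If $S\neq\emptyset$, the induction hypothesis applies to $I$ itself. If $S=\emptyset$, a bounded number of applications of Lemma 2 makes $E<\delta/2$. In both cases $|I|\le C\ell^k$, and the claim is proved.

Take $I=J$. Since $C\ell^k<1/\delta$ for small $\delta$, the value of $E$ halves within $C\ell^k$ steps. Summing over dyadic levels gives $E(t)\le2^{-j}$ for $j\ge1$ and $t\ge Cj^{k+1}$, which is (5). ∎

## Appendix B. Proof of Theorem 2

*Step 1: a stationary planar configuration.* Since $h>h_M$, the set $M$ is nonempty and some $u\in\mathbb R^n$ has $\Psi(u)<0$, with $\Psi$ as in (A7). No row of $L$ vanishes. After perturbing $u$, we may therefore assume that all entries of $\omega=hLu$ are nonzero. By (A2), $2\langle\omega,Wu\rangle+\|\omega\|^2\ge0$. Consequently,
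$$\theta_0:=\frac{-h\Psi(u)}{\sum_{i\in M}w_i\omega_i^2}\in\big(0,\tfrac12\big].$$

For $\eta>0$ and $v\in\mathbb R^n$ with $\bar v=0$, put
$$x_i^\circ=(\eta u_i,\,1+\eta^2v_i),\qquad y^\circ=Wx^\circ,\qquad \phi^\circ=hLx^\circ .$$
All $\phi_i^\circ$ are nonzero. We seek $v$ and $\theta$ such that
$$(\phi_i^\circ)^{\rm T}y_i^\circ+\theta_i|\phi_i^\circ|^2=0,\qquad i\in\mathcal V, \tag{B1}$$
where $\theta_i=\theta$ for $i\in M$ and $\theta_i=1/\lambda$ otherwise. After division by $\eta^2$, these equations become
$$\omega_i(Wu)_i+h(Lv)_i+\theta_i\omega_i^2+\eta^2\big[h(Lv)_i(Wv)_i+\theta_ih^2(Lv)_i^2\big]=0 .$$
At $\eta=0$, this is a nonsingular affine system in $(v,\theta)$. Indeed, its $w$-average determines $\theta=\theta_0$, and $L$ is a bijection of $\{\bar v=0\}$. By the implicit function theorem, (B1) has a solution with $0<\theta<1$ for some small $\eta>0$.

*Step 2: the CFP.* Put
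$$\nu_i=-\phi_i^\circ/|\phi_i^\circ|,\qquad \pi_i=(1-\lambda\theta_i)|\phi_i^\circ| .$$
Then $\pi_i>0$ on $M$ and $\pi_i=0$ off $M$. By (B1),
$$\nu_i^{\rm T}y_i^\circ>0,\qquad \phi_i^\circ=-(\lambda\nu_i^{\rm T}y_i^\circ+\pi_i)\nu_i .$$
Write $z=(\zeta,b)\in\mathbb R^2\times\mathbb R$. For $i\in M$, let $g_i(z)=\kappa_i\nu_i^{\rm T}\zeta$ with $\kappa_i=\lambda/(2\pi_i)$, and let $X_i=\{b\le0\}$. For $i\notin M$, let $g_i(z)=\nu_i^{\rm T}\zeta$ and $X_i=\mathbb R^3$. The origin is feasible.

Let $U\subseteq\mathbb R^2$ be the span of the $\nu_i$. A planar component orthogonal to $U$ follows plain consensus, converges exponentially and does not affect the other components. We discard it, and replace $y^\circ$ by its projection onto $U^n$.

Define a linear map on $U^n$ by $T\zeta=W\big((I-\lambda\nu_i\nu_i^{\rm T})\zeta_i\big)_i$. If $\|T\zeta\|=\|\zeta\|$, then $\nu_i^{\rm T}\zeta_i=0$ for all $i$, and $\zeta$ is constant by (A2). This forces $\zeta=0$, so $\|T\|<1$. Since $y^\circ=W(y^\circ+\phi^\circ)$,
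$$y^\circ=Ty^\circ-W(\pi_i\nu_i)_i . \tag{B2}$$

*Step 3: an invariant region.* Write $y=(\zeta,b)$ and $\beta=\bar b$. For small $\beta_0$, consider the open set
$$\Omega=\big\{0<\beta<\beta_0,\ \ \|b^\perp\|<\beta^{5/2},\ \ \|\zeta-\beta^2y^\circ\|<\beta^3\big\}.$$
In $\Omega$, all $\gamma_i$ and $b_i$ are positive, $\alpha_i\asymp\beta^2$, and $b_i^2=\beta^2+O(\beta^{7/2})$. The planar part of $\phi_i$ is
$$-\frac{\lambda\nu_i^{\rm T}\zeta_i+\pi_ib_i^2}{1+b_i^2/\kappa_i^2}\,\nu_i\quad(i\in M),\qquad -\lambda(\nu_i^{\rm T}\zeta_i)\nu_i\quad(i\notin M).$$
Its last component is $-\alpha_ib_i$ on $M$ and zero elsewhere. Denote next values by a plus sign. From (A2) and (B2), for some constant $\varsigma<1$,
$$\beta-\beta^+\asymp\beta^3,\qquad \|(b^+)^\perp\|\le\varsigma\beta^{5/2}+C\beta^3,\qquad \|\zeta^+-(\beta^+)^2y^\circ\|\le\varsigma\beta^3+C\beta^{7/2}.$$
Thus $\Omega$ is invariant when $\beta_0$ is small. The increments of $\beta(t)^{-2}$ lie between two positive constants, so $\beta(t)\asymp t^{-1/2}$ and $e(t)=\Theta(t^{-1/2})$. The condition $Wx(0)\in\Omega$ defines an open set of initial states, which contains $(\beta^2x^\circ,\beta)$ for $0<\beta<\beta_0$. ∎

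## Appendix C. Proof of Theorem 3

*Generic weights.* Each $B_i$ is nonnegative, irreducible and substochastic, with positive diagonal and a row sum smaller than one. Hence $\rho_i\in(0,1)$ is a simple eigenvalue. It is real analytic on the convex open set of admissible positive edge weights.

Let the weights in row $i$ tend to zero. For $j\ne i$, row $i$ of $B_j$ tends to $\mathbf 1_i^{\rm T}$, so $\rho_j\to1$. In the limit of $B_i$, every index leads to $i$, whose row sum is $1-\lambda$. That limit has spectral radius smaller than one. Thus $\rho_i-\rho_j$ is not identically zero, and its zero set has measure zero.

*The CFP.* Keep one mixed agent for each value of $\rho_i$. Give the other agents of $M$ the data $g_i(z)=z_1-1$ and $X_i=\{z_1\le1\}$, which will never be active. Give the agents outside $M$ the data $g_i\equiv-1$ and $X_i=\mathbb R^m$. From now on write $k$ for $k'$, and label the retained agents so that $\rho_1<\dots<\rho_k$.

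Put $\mu=1/(4k)$. Choose unit vectors $\nu_1,\dots,\nu_k,f_1,\dots,f_k\in\mathbb R^{2k}$ with
$$\nu_i^{\rm T}\nu_j=0,\quad f_i^{\rm T}f_j=-\mu\quad(i\ne j),\qquad \nu_i^{\rm T}f_j=-\mu\quad(\text{all }i,j).$$
The prescribed Gram matrix is strictly diagonally dominant, so these vectors exist and form a basis. Let $g_i(z)=\nu_i^{\rm T}z$ and $X_i=\{f_i^{\rm T}z\le0\}$ for $i\le k$. This CFP is strictly feasible.

Take any initial state with $|x_l(0)|<\delta_0$, $\nu_j^{\rm T}x_l(0)>0$ and $f_j^{\rm T}x_l(0)>0$ for all $l,j$, where $\delta_0$ is small. Since $0\in X^*$, (A1) shows that $D(t)=\max_l|y_l(t)|$ is nonincreasing and smaller than $\delta_0$.

For $i\le k$, we have $\phi_i=-A_i\nu_i-F_if_i$, where
$$A_i=\lambda\frac{\gamma_i+d_i^2/2}{1+d_i^2},\ \ F_i=A_id_i\quad\text{(blocked)},\qquad A_i=0,\ \ F_i=\frac\lambda2d_i\quad\text{(free)}.$$
In both cases $0\le F_i\le d_i/2$. Extend $A$ and $F$ by zeros to vectors in $\mathbb R^n$, and put $\Phi=\sum_iF_i$. The vectors $\zeta^j=(\nu_j^{\rm T}y_l)_l$ and $b^j=(f_j^{\rm T}y_l)_l$ satisfy
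$$\begin{aligned}\zeta^j(t+1)&=W\big(\zeta^j-A_j\mathbf 1_j+\mu F\big),\\ b^j(t+1)&=W\Big(b^j-F_j\mathbf 1_j+\mu A+\mu\sum_{i\ne j}F_i\mathbf 1_i\Big).\end{aligned} \tag{C1}$$
At all times, entrywise,
$$b^j>0,\qquad \zeta^j+\tfrac\mu4b^j\ge0 . \tag{C2}$$
The first inequality follows from $F_j\le d_j/2$, and it gives $d_j=b^j_j$. For the second, consider the update before multiplication by $W$. Entries other than $j$ do not decrease. If $j$ is free, entry $j$ increases by $3\mu F_j/4$. If $j$ is blocked, its new value is at least $-d_j^2/2+\mu d_j/8\ge0$.

Together with feasibility of the limit, (C2) implies $z^*=0$. It also shows that $D(t)>0$ for all $t$.

*Blocking times.* Put $P_j=A_j-\lambda\zeta_j^j$. For small $\delta_0$, the formula for $A_j$ and (C2) give
$$\tfrac\lambda4d_j^2\le P_j\le\tfrac12d_j^2\quad\text{(blocked)},\qquad 0\le P_j\le\tfrac\mu2F_j\quad\text{(free)}.$$
Let $G^j_l(u)=(B_j^{u-1}W)_{jl}$ for $u\ge1$. By the Perron–Frobenius theorem, $G_l^j(u)\le C\rho_j^u$. Also $G_l^j(u)\ge c\rho_j^u$ if $u\ge n$ or $l=j$. For $t'\le t$, (C1) yields
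$$\zeta_j^j(t)=\big(B_j^{t-t'}\zeta^j(t')\big)_j+\sum_{u=1}^{t-t'}\Big[\mu\sum_lG_l^j(u)F_l(t-u)-G_j^j(u)P_j(t-u)\Big]. \tag{C3}$$

**Lemma 3.** If $\delta_0$ is small and agent $j\le k$ is free at time $t$, then
$$\sum_{u=1}^t\rho_j^uF_j(t-u)+\sum_{u=n}^t\rho_j^u\Phi(t-u)\le Cd_j(t)^2 .$$

*Proof.* Use (C3) with $t'=0$. Since $\zeta^j(0)>0$, $\zeta_j^j(t)\le0$ and $P_j\le\mu F_j/2+d_j^2/2$, the left side is at most $C\sum_{u=1}^t\rho_j^ud_j(t-u)^2$. By (C1),
$$d_j(t)\ge(W^u)_{jj}\,d_j(t-u)-\sum_{v=1}^uF_j(t-v).$$
Here $\inf_{u\ge0}(W^u)_{jj}>0$. As $d_j\le\delta_0$, we get
$$d_j(t-u)^2\le Cd_j(t)^2+C\delta_0\sum_{v=1}^uF_j(t-v).$$
The left side of the assertion is therefore at most $Cd_j(t)^2+C\delta_0\sum_{v=1}^t\rho_j^vF_j(t-v)$. These constants do not depend on $\delta_0$ or on the initial state, so the last term can be absorbed. ∎

Fix $t_0$ with $\delta=D(t_0)$ sufficiently small, and put $\ell=\log(1/\delta)$. Choose $t_1\le t_0+C\ell$ with $\rho_k^{t_1-t_0}\le\delta^2$. For $t\ge t_1$, define
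$$\Gamma_j(t)=\delta^3+\sum_{u=1}^{t-t_0}\rho_j^u\Phi(t-u).$$
Formula (C3) with $t'=t_0$ gives
$$\gamma_j(t)\le C\Gamma_j(t),\qquad\text{and}\qquad d_j(t-1)^2\le C\Gamma_j(t)\ \text{ if $j$ is blocked at $t-1$ and $t$}. \tag{C4}$$
Let $U=\lfloor\ell/(8\log(1/\rho_1))\rfloor$, so that $U\asymp\ell$ and $\rho_1^{-U}\le\delta^{-1/8}$. The next lemma shows that an agent must wait for all agents with smaller index.

**Lemma 4.** There is a constant $\theta\in(0,1/4)$ with the following property. If $j<i\le k$ and $i$ is free at a time $t\ge t_1+U$, then $d_j(\tau)\le C\delta^{1+\theta}$ for some $\tau\in[t-U,t]$.

*Proof.* Lemma 3 gives
$$\Phi(t-u)\le C\delta^2\rho_i^{-u},\qquad n\le u\le t. \tag{C5}$$
In particular, $\Phi\le C\delta^{15/8}$ on $I=[t-U,t-n]$. We first improve this bound at all but $k$ times. Choose $\chi\in(0,1)$ with $\rho_k\rho_1^{-\chi}<1$, and put $\vartheta=7\chi/8$.

Suppose that agent $l\le k$ is free at $\tau\in I$. Then $d_l(\tau)=2F_l(\tau)/\lambda\le C\delta^{15/8}$. By Lemma 3, $F_l\le C\delta^{15/4-1/8}\le C\delta^3$ at all earlier times in $I$.

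Suppose instead that $l$ is blocked at $\tau\in I$. For $1\le u\le\tau-t_0$,
$$\Phi(\tau-u)\le C\min\{\delta,\ \delta^{15/8}\rho_1^{-u}\}\le C\delta^{1+\vartheta}\rho_1^{-\chi u}.$$
By (C4), $\gamma_l(\tau)\le C\delta^{1+\vartheta}$, and hence $F_l(\tau)\le C\delta^{2+\vartheta}$.

Thus $\Phi\le C\delta^{2+\vartheta}$ on $I$, except possibly at the last free time in $I$ of each of the $k$ agents.

Choose an integer $N\ge2$ such that $(\rho_j/\rho_i)^{N-1}\le\rho_1/2$ for all $j<i$. Consider the $k+1$ disjoint intervals
$$[t-Nv,\,t-v),\qquad v=N^p\lfloor U/N^{k+1}\rfloor,\quad 0\le p\le k .$$
They lie in $I$, and one of them contains no exceptional time. For that interval put $\tau=t-v$. By (C5),
$$\Gamma_j(\tau)\le C\delta^{2+\vartheta}+C\delta^2\sum_{u>(N-1)v}\rho_j^u\rho_i^{-u-v}\le C\delta^{2+\vartheta}+C\delta^22^{-v}.$$
Since $v\ge c\ell$, this is at most $C\delta^{2+2\theta}$ for a small constant $\theta$. If $j$ is blocked at both $\tau-1$ and $\tau$, then (C4) gives $d_j(\tau-1)\le C\delta^{1+\theta}$. Otherwise, $j$ is free at one of these times, and there $d_j\le C\delta^{15/8}$. ∎

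*Nested waiting times.* Put $\kappa_i=1+\theta/i$, so that $5/4>\kappa_1>\dots>\kappa_k>1$. Say that agent $i$ *jumps* at a time $t\ge t_0$ if it is free and $d_i(t)\ge\delta^{\kappa_i}$. At every other time $t\ge t_0$, we have $F_i\le\delta^{\kappa_i}$, because a blocked agent has $F_i\le2\delta^2$.

If $i$ jumps at $t'$ and again at $t>t'$, Lemma 3 gives $\rho_1^{t-t'}\le C\delta^{3/4}$. Since $\rho_1^{2U}\ge\delta^{1/4}$,
$$t-t'>2U . \tag{C6}$$
We claim that, if also $t'\ge t_1$, then
$$t-t'\ge c\,\ell^{\,i}. \tag{C7}$$

For $i=1$, this is (C6). Let $i\ge2$, put $j=i-1$, and assume the claim for $j$. By (C1), every step satisfies
$$(b^j)^+\ge\tfrac12Wb^j+\mu F_iW\mathbf 1_i ,$$
where the plus sign denotes the next value. As $W^n>0$, the jump at $t'$ gives $d_j(t'+n)\ge c\delta^{\kappa_i}$. Lemma 4 and (C6) provide $\tau\in[t'+n,t]$ with $d_j(\tau)\le C\delta^{\kappa_j}$.

Let $N_j$ be the number of jumps of $j$ in $[t'+n,\tau)$. At a jump, use $(b^j)^+\ge\frac12Wb^j$. At any other time, use the entrywise bound $(b^j)^+\ge Wb^j-\delta^{\kappa_j}$. This gives
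$$C\delta^{\kappa_j}\ge d_j(\tau)\ge c\,2^{-N_j}\delta^{\kappa_i}-(t-t')\delta^{\kappa_j}.$$
If $t-t'>\ell^i$, (C7) holds already. Otherwise, $\kappa_j>\kappa_i$ forces $N_j\ge c\ell$. The claim for $j$ then yields $t-t'\ge(N_j-1)c\ell^{i-1}\ge c\ell^i$. This proves (C7).

*Conclusion.* In the basis $\{\nu_j,f_j\}$, the coordinates of $\bar y$ decrease by $w_jA_j$ and $w_jF_j$ at each step. They tend to zero, so they are nonnegative. Let $\mathcal F$ be the coordinate along $f_k$, and let $\mathcal R$ be the sum of the others. By (C2),
$$0<w_kd_k\le f_k^{\rm T}\bar y=\mathcal F-\mu\mathcal R .$$
Hence $\mathcal F\asymp|\bar y|$ and
$$\mathcal F(t+1)=\mathcal F(t)-w_kF_k(t)\ge\tfrac12\mathcal F(t).$$
The $2k$ linear functionals in (C2) form a basis and are nonnegative at every $y_l$. Therefore $|\bar y|\asymp D$. In particular, $\mathcal F\asymp D$ and $D(t+1)\ge cD(t)$.

Let $T$ be the first time with $D(T)\le\delta^2$, and let $N_k$ be the number of jumps of agent $k$ in $[t_0,T)$. If $T-t_0\le\ell^{k+1}$, then
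$$C\delta^2\ge\mathcal F(T)\ge c\,2^{-N_k}\delta-\ell^{k+1}\delta^{\kappa_k},$$
so $N_k\ge c\ell$. By (C6), only boundedly many of these jumps precede $t_1$. By (C7), the others are at least $c\ell^k$ apart. Thus in every case
$$T-t_0\ge c\,\ell^{k+1}.$$

For large $t$, apply this with $t_0$ the last time at which $D(t_0)\ge D(t)^{1/2}$. Then $D(t)\le\delta^2\le CD(t)$, and so
$$t\ge T\ge c\log^{k+1}\big(1/D(t)\big).$$
Since $e(t)\ge\|y(t)\|\ge cD(t)$, Theorem 3 follows. ∎
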